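\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Tangential Oscillation in Linear Bandits (TOiL):\\
Inference and Regret Bounds under Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear bandits on smooth, strongly convex action sets in $\R^n$, G\"u\c{c}l\"u and Bose proved an $O(\sqrt T\log T)$ regret bound with probability $1-1/T$ under martingale noise. We weaken the hypothesis and strengthen the conclusion. We only require the noise vector of the first $t$ rounds to be subgaussian with a Toeplitz covariance proxy $\Sigma_t$, so that no martingale or mixing property is needed. Our algorithm, TOiL, has regret of order at most
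\[
\sum_{t=1}^T\min\Big\{1,\sqrt{n\,(n+\log(1/\delta))\,\lambda_n(\Sigma_t)/t}\Big\}
\]
with probability $1-\delta$, where $\lambda_n$ is the $n$-th \emph{smallest} eigenvalue. For martingale noise, this gives the optimal order $\sqrt{nT(n+\log(1/\delta))}$. For \emph{every} stationary Gaussian noise, we prove a lower bound that matches it within a factor $O(\log T)$. The factor is a constant when the spectral density is bounded below, or has a power-law zero at the origin of any order but one. In particular, the minimax regret is $o(\sqrt T)$ exactly when the spectral density has essential infimum zero. For fractional Gaussian noise with Hurst index $H<1/2$, it is $\Theta(n^{3/2-H}T^H)$. Finally, we give one policy that does not know the covariance and, in fixed dimension, is optimal up to logarithmic factors for all stationary Gaussian noises at once.
\end{abstract}

\section{Introduction}

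In a linear bandit, an agent picks an action $a_t\in\A\subset\R^n$ in each round $t$ and receives the reward $Y_t=\theta^{\star\top}a_t+\ve_t$. It knows a set $\Theta$ that contains $\theta^\star$, but not $\theta^\star$ itself. With $a^\star(\theta)\in\arg\max_{a\in\A}\theta^\top a$, its regret after $T$ rounds is
\[
\Reg_{\theta^\star}(T):=\sum_{t=1}^T r_{\theta^\star}(a_t),
\qquad r_\theta(a):=\theta^\top\big(a^\star(\theta)-a\big).
\]

Our starting point is the work of \citet{trail}. Their algorithm, TRAiL, adds random tangential perturbations to the greedy action on a smooth, strongly convex set. When the noise is a subgaussian martingale difference sequence, they show that $\Reg_{\theta^\star}(T)=O(\sqrt T\log T)$ with probability $1-1/T$. For independent noise with finite Fisher information, they prove an $\Omega(\sqrt T)$ lower bound and a trade-off between regret and inference.

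The martingale case is now well understood. \citet{abeille} and \citet{birge} obtain $O(\sqrt T\log T)$ bounds for other algorithms on curved sets. Expected regret $O(n\sqrt T)$ is known for the sphere \citep{rt}, for ellipsoids \citep{zhang}, and for all compact sets \citep{wang,gopalan}. In fixed dimension, phased elimination gives $O(\sqrt{T\log T})$ with probability $1-1/T$ \citep[Chapter 22]{book}. Smaller regret is possible if the noise vanishes near the optimal action \citep{lumbreras} or has a known, tight bound \citep{xu}.

Less is known when the noise is correlated over time. \citet{abeles} treat dependence that decays with the lag, and their bounds deteriorate as the decay slows. Randomizing the actions protects against a bounded disturbance that is common to all actions \citep{granichin}, and leads to $\widetilde O(\sqrt T)$ regret \citep{kws}. None of these guarantees for dependent noise is below $\sqrt T$. To our knowledge, the way in which the optimal regret depends on the correlations has not been identified.

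We show that the answer lies in the bottom of the spectrum of the noise covariance. Let $\gamma$ be a real, even, positive semidefinite sequence, and put $\Sigma_t:=(\gamma(i-j))_{1\le i,j\le t}$. Write $\lambda_m(\Sigma_t)$ for its $m$-th smallest eigenvalue, with $\lambda_m(\Sigma_t):=\infty$ if $t<m$. For real $d\ge n$, define
\begin{equation}\label{eq:rates}
\phi_d(t):=\min\left\{1,\sqrt{\frac{nd\,\lambda_n(\Sigma_t)}{t}}\right\},\quad
\Psi_d(T):=\sum_{t=1}^T\phi_d(t),\quad
\psi_d(T):=\max_{t\le T}t\,\phi_d(t).
\end{equation}
With $d=n+\log(1/\delta)$, we prove that the optimal regret at confidence $1-\delta$ lies between constant multiples of $\psi_d(T)$ and $\Psi_d(T)$.

The reason is that exploration is a signal whose time pattern the agent may choose. On a curved set, the regret of a pattern is proportional to its energy. The information it yields depends on how much noise shares that pattern. To learn $n$ coordinates, the agent should use the $n$ quietest patterns. Placing a probing signal where the noise is weak is a classical principle of input design \citep{mehra}, and periodic probing followed by demodulation is the basis of extremum seeking \citep{krstic}. Our contribution is to derive the minimax regret from this principle, including lower bounds against adaptive policies and the case of unknown covariance.

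\subsection{Summary of Contributions}
\begin{itemize}
\item \emph{A Sharper Bound under a Weaker Hypothesis:} We prove the regret bound $O(\Psi_d(T))$ for every horizon. It contains the regret bound of \citet{trail} as a special case and lowers it to its optimal order.
\item \emph{A Lower Bound for Every Covariance:} We prove a trade-off between regret and inference for each stationary Gaussian noise. It shows that $\Psi_d(T)$ is optimal within $O(\log T)$ at a given confidence, and within $O(\sqrt{\log T})$ in expectation. We do not close these gaps in general.
\item \emph{Adaptation to Unknown Correlations:} A second policy finds a quiet frequency by itself, on any compact convex action set. It loses logarithmic factors and a factor $n^2$.
\item \emph{Regret below $\sqrt T$:} We determine which Gaussian noises force $\sqrt T$ regret. For power-law spectra, we obtain the exact order in $n$, $T$ and $\delta$, apart from one critical exponent.
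\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:algo} contains the algorithm and the assumptions, and Section~\ref{sec:results} lists the results. Section~\ref{sec:prop} develops the tools used in the analyses of inference (Section~\ref{sec:inf}) and regret (Section~\ref{sec:regret}). Lower bounds follow in Section~\ref{sec:lower}. Section~\ref{sec:unknown} treats unknown covariance, Section~\ref{sec:spectra} evaluates the bounds, and Section~\ref{sec:conc} closes with open questions.

\section{The Algorithm}\label{sec:algo}

Throughout, $n\ge2$. For $z\ne0$, let $\mathring z:=z/\norm z$, and let $\mathring\Theta:=\{\mathring\theta:\theta\in\Theta\}$. For a unit vector $\nu$ and $h\in(0,1/2]$, put
\[
P_\nu:=I-\nu\nu^\top,\qquad D_{\nu,h}:=\sqrt h\,P_\nu+h\,\nu\nu^\top .
\]
TOiL keeps an estimate $\nu$ of the direction of $\theta^\star$. It plays inside a flat ellipsoid of shape $D_{\nu,h}$ placed just beneath $a^\star(\nu)$. The motion is mostly tangential, as in TRAiL, and the shape is that of the Dikin ellipsoids used by \citet{ahr}.

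Fix a parameter $d\ge n$. Let $t_0$ be the first $t$ with $\phi_d(t)<1$, so that $t_0\ge n$. Set
\[
t_k:=2^kt_0,\qquad u_k:=\max\{\phi_d(t_k),4^{-k}\}.
\]
Lemma~\ref{lem:wave}, applied with $t=t_k$, supplies two fixed matrices $X_k,W_k\in\R^{513t_k\times n}$. The rows of $X_k$ prescribe the motion, and $W_k$ demodulates the rewards. The constant $\rho$ comes from Assumption~\ref{as:geo}.

\begin{algorithm}[h]
\caption{TOiL (Tangential Oscillation in Linear Bandits)}\label{alg}
\begin{algorithmic}
\Function{Probe}{$\nu,j,h$}
\State For each row $x^\top$ of $X_j$ in turn, play $a^\star(\nu)+\rho(D_{\nu,h}x-2h\nu)$
\State \Return $\rho^{-1}D_{\nu,h}^{-1}W_j^\top Y$, where $Y$ is the vector of these rewards
\EndFunction
\State Pick any $\nu_0\in\mathring\Theta$; \ $\bar\theta\gets0$
\For{$k=0,1,2,\dots$}
\If{$k\in\{2,4,8,\dots\}$}
\State Choose $j\in\{k/2,\dots,k-1\}$ to minimize $t_ju_j$
\State $\bar\theta\gets\textsc{Probe}(\nu_k,j,ku_j/8)$ \Comment{calibration}
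\EndIf
\State $\tilde\theta\gets\textsc{Probe}(\nu_k,k,u_k/2)$
\State $\hat\theta\gets P_{\nu_k}\tilde\theta+\nu_k\nu_k^\top\bar\theta$
\State Choose $\nu_{k+1}\in\arg\max_{\nu\in\mathring\Theta}\nu^\top\hat\theta$
\EndFor
\end{algorithmic}
\end{algorithm}

A probe measures the tangential part of $\theta^\star$ accurately and its normal part only roughly. A rough value suffices, but it must be reliable. The occasional calibration provides it by repeating a cheap earlier probe with a larger amplitude.

\begin{assumption}[Action Set and Parameter Space]\label{as:geo}
$\A$ is compact and convex, and $\Theta$ is compact. For some $\rho\in(0,1]$, we have $\norm a\le1/\rho$ on $\A$ and $\rho\le\norm\theta\le1/\rho$ on $\Theta$. Moreover, for each $\nu\in\mathring\Theta$,
\begin{itemize}
\item[(a)] $\nu^\top(a^\star(\nu)-a)\ge\rho\norm{a-a^\star(\nu)}^2$ for all $a\in\A$;
\item[(b)] $\A$ contains the ball of radius $\rho$ centered at $a^\star(\nu)-\rho\nu$.
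\end{itemize}
\end{assumption}

\begin{assumption}[Noise Process]\label{as:noise}
For all $t$ and all deterministic $w\in\R^t$,
\[
\E\exp\Big(\sum_{s\le t}w_s\ve_s\Big)\le\exp\big(w^\top\Sigma_tw/2\big).
\]
\end{assumption}

Both assumptions follow from those of \citet{trail}. There, $\A=\{g\le0\}$, and $\nabla g(a^\star(\nu))$ is a positive multiple of $\nu$ with norm bounded above and below. Strong convexity of $g$ gives (a). A point $a$ of the ball in (b) satisfies $\norm{a-a^\star(\nu)}^2\le2\rho\,\nu^\top(a^\star(\nu)-a)$. Their upper bound on the Hessian then gives $g(a)\le0$ for small $\rho$. Both properties pass to the closure of $\Theta$.

If the noise is conditionally subgaussian with variance proxy $\sigma^2$, as in their analysis, iterated conditioning gives Assumption~\ref{as:noise} with $\Sigma_t=\sigma^2I$. That assumption allows the noise to depend on the actions. It also holds for every centered stationary Gaussian process with autocovariance $\gamma$, including long-memory and non-ergodic ones.

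Unless stated otherwise, $c,C>0$ depend only on $\rho$ and may change from line to line. For the unit ball with $\Theta=\{1/2\le\norm\theta\le2\}$, one may take $\rho=1/2$ in every dimension.

\section{Theoretical Results}\label{sec:results}

For centered stationary Gaussian noise with known autocovariance $\gamma$, let $\Reg^\star(T)$ be the minimax expected regret. Let $\Reg^\star(T,\delta)$ be the infimum of all $Q$ for which some policy has $\prob_\theta\{\Reg_\theta(T)>Q\}\le\delta$ for every $\theta\in\Theta$.

\begin{itemize}
\item Theorem~\ref{thm:inf} controls the error of the direction estimate $\nu_k$.
\item Theorem~\ref{thm:regret} deduces that TOiL has regret at most $C\Psi_d(T)$, both in expectation and with probability $1-e^{-d}$.
\item Theorem~\ref{thm:tradeoff} bounds the product of regret and squared estimation error from below. Theorem~\ref{thm:lower} converts this into regret lower bounds. For $\delta\le1/4$ and $d=n+\log(1/\delta)$, the upper and lower bounds combine to
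\begin{equation}\label{eq:summary}
\frac{c\,\Psi_d(T)}{1+\log T}\le c\,\psi_d(T)\le\Reg^\star(T,\delta)\le C\Psi_d(T),
\qquad
\frac{c\,\Psi_n(T)}{\sqrt{1+\log T}}\le\Reg^\star(T)\le C\Psi_n(T).
\end{equation}
\item Theorem~\ref{thm:unknown} gives regret $O(n^2\log T)\,\Psi_{n+\log T}(T)$ with probability $1-1/T$, without knowledge of $\gamma$.
\item Corollaries~\ref{cor:floor} and~\ref{cor:power} express these bounds through the spectral density.
\end{itemize}

\section{Properties of the Action Set and the Noise Covariance}\label{sec:prop}

The first two lemmas concern the geometry of $\A$. The last two concern Toeplitz matrices and provide the probing patterns.

\begin{lemma}\label{lem:geo}
Suppose Assumption~\ref{as:geo} holds. For $\nu,\nu'\in\mathring\Theta$, the actions $a=a^\star(\nu)$ and $a'=a^\star(\nu')$ satisfy
\[
\norm{a-a'}\ge\rho\norm{\nu-\nu'},\qquad
\nu^\top(a-a')\le\norm{\nu-\nu'}^2/(2\rho).
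\]
\end{lemma}
\begin{proof}
The sum of $\nu^\top(a-a')$ and $\nu'^\top(a'-a)$ is at most $\norm{\nu-\nu'}\norm{a-a'}$. By (a), each term is at least $\rho\norm{a-a'}^2$. Hence $\norm{a-a'}\le\norm{\nu-\nu'}/(2\rho)$, which gives the second claim. By (b), $a'-\rho\nu'+\rho\nu\in\A$. The first term is therefore at least $\rho(1-\nu^\top\nu')=\rho\norm{\nu-\nu'}^2/2$, and so is the second by symmetry. This gives the first claim.
\end{proof}

\begin{lemma}\label{lem:probe}
Suppose Assumption~\ref{as:geo} holds. Let $\nu\in\mathring\Theta$, $h\in(0,1/2]$ and $\norm x\le1$. Then $a:=a^\star(\nu)+\rho(D_{\nu,h}x-2h\nu)$ lies in $\A$, and $r_\theta(a)\le C(\|\nu-\mathring\theta\|^2+h)$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
The component of $(1-2h)\nu+D_{\nu,h}x$ along $\nu$ lies in $[1-3h,1-h]$, and the remainder has norm at most $\sqrt h$. Its squared norm is thus at most $(1-h)^2+h\le1$, and $a$ lies in the ball of (b). Next,
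\[
r_\theta(a)\le r_\theta(a^\star(\nu))+\sqrt h\norm{P_\nu\theta}+3h\norm\theta .
\]
Apply Lemma~\ref{lem:geo} and $\norm{P_\nu\theta}\le\norm\theta\|\nu-\mathring\theta\|$.
\end{proof}

\begin{lemma}\label{lem:eig}
$\lambda_m(\Sigma_t)$ is nonincreasing in $t$, and $\lambda_{km}(\Sigma_{kt})\le k\lambda_m(\Sigma_t)$ for all integers $k\ge1$.
\end{lemma}
\begin{proof}
The first claim is Cauchy interlacing. For the second, we may assume $t\ge m$. Place a copy of the span of the bottom $m$ eigenvectors of $\Sigma_t$ in each of $k$ consecutive blocks. A vector $w=\sum_iw_i$ in the sum of these spaces obeys
\[
w^\top\Sigma_{kt}w\le k\sum_iw_i^\top\Sigma_{kt}w_i\le k\lambda_m(\Sigma_t)\norm w^2 .
\]
The Courant--Fischer formula finishes the proof.
\end{proof}

It follows that $\phi_d$ is nonincreasing, $t_0$ is finite, and $u_k\le2^{-k/2}$. In particular, every probe of Algorithm~\ref{alg} has $h\le1/2$, because $k2^{-k/4}\le4$.

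The bottom eigenvectors of $\Sigma_t$ cannot serve directly as probing patterns. Their energy may sit in a few rounds, and the actions would then leave $\A$. We spread it by averaging over time shifts, which leaves the noise level unchanged.

\begin{lemma}\label{lem:wave}
Let $t\ge n$ and $N=513t$. There exist $X,W\in\R^{N\times n}$ such that every row of $X$ has norm at most one and
\[
W^\top\one=0,\qquad W^\top X=I,\qquad
W^\top\Sigma_NW\preceq\frac{100\,n\,\lambda_n(\Sigma_t)}{t}\,I .
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_n(\Sigma_t)$, and let $\Pi$ be the orthogonal projection onto the bottom $n$ eigenvectors of $\Sigma_t$. Let $\Pi_j$ be the $N\times N$ matrix that carries $\Pi$ in rows and columns $j+1,\dots,j+t$ and vanishes elsewhere. Put $K:=t^{-1}\sum_{j=1}^{512t}\Pi_j$. Each index lies in at most $t$ of these windows, at distinct positions. Therefore
\[
0\preceq K\preceq I,\qquad K_{ss}\le n/t,\qquad
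\tau:=\tr K=512n,\qquad \tr(K\Sigma_N)\le\tau\lambda .
\]
Let $G$ have $p:=4n$ independent $\mathcal N(0,K)$ columns, and set $b^2:=52pn/t$. Let $G'$ retain the rows of $G$ of norm greater than $b$, with all other rows set to zero. Row $s$ of $G$ has law $\mathcal N(0,K_{ss}I_p)$, so the fourth moment of its norm is at most $3p^2K_{ss}^2$. Consequently,
\[
\E\norm{G'}_F^2\le\frac{3p^2}{b^2}\sum_sK_{ss}^2\le\frac{3p\tau}{52},
\qquad
\E\|G^\top G-\tau I\|_F^2=p(p+1)\tr K^2\le2p^2\tau .
\]
Consider the sum of positive semidefinite matrices
\[
Z:=16\Big(\frac{G^\top G}{\tau}-I\Big)^2+\frac{4\,G'^\top G'}{\tau}
+\frac{G^\top\Sigma_NG}{52\,\tau\lambda}.
\]
If $\lambda=0$, then $G^\top\Sigma_NG=0$ almost surely, and we omit the last term. Since $\tau=128p$, we have $\E\tr Z\le p/4+12p/52+p/52=p/2$.

Fix an outcome with $\tr Z\le p/2$. At least $2n\ge n+1$ eigenvalues of $Z$ are then at most one. Hence there is $O\in\R^{p\times n}$ with orthonormal columns such that $O^\top ZO\preceq I$ and $\one^\top GO=0$. Every unit vector $y$ in the range of $O$ satisfies
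\[
\norm{Gy}^2\ge3\tau/4,\qquad\norm{G'y}^2\le\tau/4,\qquad
y^\top G^\top\Sigma_NGy\le52\tau\lambda .
\]
As $G^\top G'=G'^\top G'$, the matrix $M:=O^\top G^\top(G-G')O$ is symmetric and $M\succeq(\tau/2)I$. Take $X:=(G-G')O/b$ and $W:=bGOM^{-1}$. The row bound and the two identities are immediate. Finally, $W^\top\Sigma_NW\preceq(208b^2\lambda/\tau)I\preceq(100n\lambda/t)I$.
\end{proof}

\section{Analysis of Guaranteed Inference}\label{sec:inf}

Let $\alpha_k:=\|\nu_k-\mathring\theta^\star\|$, and write $\norm{\cdot}_{L^d}$ for the $L^d$ norm of a random variable. We show that each epoch contracts the error of the previous one and adds a new error of order $u_k$. The proof uses only the marginal law of the noise in each probe, so the dependence between epochs does not matter.

\begin{theorem}\label{thm:inf}
Suppose Assumptions~\ref{as:geo} and~\ref{as:noise} hold. Under Algorithm~\ref{alg}, for every $k\ge0$,
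\[
\norm{\alpha_{k+1}^2}_{L^d}\le\tfrac18\norm{\alpha_k^2}_{L^d}+Cu_k .
\]
\end{theorem}

We first describe the output of one probe.

\begin{lemma}\label{lem:zeta}
Each call $\textsc{Probe}(\nu,j,h)$ in Algorithm~\ref{alg} returns $\theta^\star+\rho^{-1}D_{\nu,h}^{-1}\zeta$, where
\[
\big\|\norm\zeta^2\big\|_{L^d}\le600u_j^2,\qquad
\prob\{\norm\zeta>yu_j\}^{1/d}\le\sqrt2\,e^{-y^2/400}\quad\text{for all }y>0 .
\]
\end{lemma}
\begin{proof}
The rewards of the call equal a multiple of $\one$, plus $\rho X_jD_{\nu,h}\theta^\star$, plus the noise vector $\ve$ of its rounds. Lemma~\ref{lem:wave} gives the formula with $\zeta=W_j^\top\ve$. The matrix $W_j$ and the rounds of the call are deterministic. Assumption~\ref{as:noise} thus yields $\E e^{z^\top\zeta}\le e^{s^2\norm z^2/2}$ for all $z\in\R^n$, where $s^2:=100u_j^2/d$. Averaging over $z\sim\mathcal N(0,I/(2s^2))$ gives $\E e^{\norm\zeta^2/(4s^2)}\le2^{n/2}\le2^{d/2}$. This says that
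\[
\Big\|\exp\big(\norm\zeta^2/(400u_j^2)\big)\Big\|_{L^d}\le\sqrt2,
\]
and both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Let $F_k$ be the event that the vector $\bar\theta$ used in epoch $k$ has $\|\bar\theta-\theta^\star\|>\rho/9$. For $k\ge2$, this vector comes from a calibration in an epoch $k'>k/2$, with $h=k'u_j/8$. Since $\|D_{\nu,h}^{-1}\|=1/h$, the event $F_k$ forces $\norm\zeta>\rho^2k'u_j/72$ in that call. By Lemma~\ref{lem:zeta},
\[
\prob(F_k)^{1/d}\le\sqrt2\,e^{-ck^2}\le C4^{-k}\le Cu_k .
\]
The bound $\prob(F_k)^{1/d}\le Cu_k$ is trivial for $k<2$.

Now let $\zeta$ belong to the main probe of epoch $k$. Put $\xi:=\nu_k^\top(\bar\theta-\theta^\star)$ and $\kappa:=\norm{\theta^\star}+\xi$. The definition of $\hat\theta$ gives
\[
\hat\theta-\kappa\mathring\theta^\star
=\xi(\nu_k-\mathring\theta^\star)+\frac{P_{\nu_k}\zeta}{\rho\sqrt{u_k/2}} .
\]
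Outside $F_k$, we have $\kappa\ge8\rho/9$ and $|\xi|\le\kappa/8$. Since $\kappa>0$, the vector $\nu_{k+1}$ minimizes $\|\hat\theta-\kappa\nu\|$ over $\mathring\Theta$. It follows that
\[
\alpha_{k+1}\le\frac2\kappa\|\hat\theta-\kappa\mathring\theta^\star\|
\le\frac{\alpha_k}4+\frac{C\norm\zeta}{\sqrt{u_k}} .
\]
On $F_k$, we use $\alpha_{k+1}\le2$. In all cases, $\alpha_{k+1}^2\le\alpha_k^2/8+C\norm\zeta^2/u_k+4\cdot\one_{F_k}$. Take $L^d$ norms and apply Lemma~\ref{lem:zeta}.
\end{proof}

Unlike the inference theorem of \citet{trail}, this result concerns only the direction of $\theta^\star$, which is all that the optimal action depends on.

\section{Regret Analysis}\label{sec:regret}

\begin{theorem}\label{thm:regret}
Suppose Assumptions~\ref{as:geo} and~\ref{as:noise} hold. Algorithm~\ref{alg} with parameter $d\ge n$ satisfies $\norm{\Reg_{\theta^\star}(T)}_{L^d}\le C\Psi_d(T)$ for every $T\ge1$. In particular,
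\[
\E[\Reg_{\theta^\star}(T)]\le C\Psi_d(T),\qquad
\prob\{\Reg_{\theta^\star}(T)\le eC\Psi_d(T)\}\ge1-e^{-d}.
\]
\end{theorem}

For $\Sigma_t=\sigma^2I$, we have $\Psi_d(T)\le n+2\sigma\sqrt{ndT}$. The choice $d=n+\log T$ therefore replaces the $O(\sqrt T\log T)$ bound of \citet[Section 6]{trail} by
\[
C\Big(n+\sigma\sqrt{nT(n+\log T)}\Big)
\]
at the same confidence. The proof charges the probes, the calibrations and the estimation errors to the single sum $\sum_kt_ku_k$.

\begin{proof}
If $T<t_0$, then $\Psi_d(T)=T$ and the claim is trivial. Otherwise, let $\bar k$ be the last epoch begun by time $T$. Then $t_{\bar k}\le T$. Put $U:=\sum_{k\le\bar k}t_ku_k$. Since $\phi_d$ is nonincreasing and $t_0\le2(t_0-1)\le2\Psi_d(T)$,
\[
U\le2t_0+\sum_{k\le\bar k}t_k\phi_d(t_k)\le6\Psi_d(T).
\]
By Lemma~\ref{lem:probe}, the main probe of epoch $k$ incurs regret at most $Ct_k(\alpha_k^2+u_k)$. A calibration in that epoch incurs at most $C(t_k\alpha_k^2+kt_ju_j)$. The choice of $j$ ensures
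\[
kt_ju_j\le2\sum_{i=k/2}^{k-1}t_iu_i,
\]
and these ranges of $i$ are disjoint for $k=2,4,8,\dots$. Hence
\[
\Reg_{\theta^\star}(T)\le CU+C\sum_{k\le\bar k}t_k\alpha_k^2 .
\]
Let $A_k:=t_k\norm{\alpha_k^2}_{L^d}$. Theorem~\ref{thm:inf} gives $A_{k+1}\le A_k/4+Ct_ku_k$. Also $A_0\le4t_0u_0$, because $u_0=1$. Thus $\sum_{k\le\bar k}A_k\le CU$. Minkowski's inequality gives the $L^d$ bound, and Markov's inequality gives the tail bound.
\end{proof}

\section{A Universal Lower Bound on Regret}\label{sec:lower}

In this section, the noise is a centered stationary Gaussian process with autocovariance $\gamma$, independent of the policy's randomization. The covariance may be singular, and the policy may know it. We need $\Theta$ to have an interior, and we use a form of the alignment condition in Assumption 3(c) of \citet{trail}.

\begin{assumption}\label{as:lower}
$\Theta$ contains a ball $\B$ of radius $\rho$, and $\nu^\top a^\star(\nu)\ge\rho$ for all $\nu\in\mathring\Theta$.
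\end{assumption}

The unit ball example of Section~\ref{sec:algo} satisfies this assumption. Like \citet{rt} and \citet{trail}, we argue that low regret limits inference and that limited inference causes regret. Their bounds on the total information do not suffice here, because a few patterns may be free of noise and carry infinite information. We concede those patterns to the policy, and translate the posterior along directions that they did not measure.

\begin{theorem}\label{thm:tradeoff}
Suppose Assumptions~\ref{as:geo} and~\ref{as:lower} hold. Draw $\theta\sim\mathcal N(\theta_c,\varsigma^2I)$, where $\theta_c$ is the center of $\B$ and $\varsigma^2=\rho^2/(16n)$. Let a policy collect $t\ge0$ rewards under the parameter $\theta$ and then output $\hat a\in\R^n$. If $Q,q>0$ and $\delta\in(0,1/4]$ satisfy
\[
\prob\Big(\{\theta\in\B\}\cap\big\{\Reg_\theta(t)>Q\ \text{ or }\ \norm{\hat a-a^\star(\theta)}^2>q\big\}\Big)\le\delta,
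\]
then, with $d=n+\log(1/\delta)$,
\[
q\ge c\min\big\{1,\ nd\,\lambda_n(\Sigma_{4t})/Q\big\}.
\]
\end{theorem}
\begin{proof}
Put $\lambda:=\lambda_n(\Sigma_{4t})$ and $r:=5\sqrt q/\rho^4$. We may assume that $\lambda>0$ and $e^8r\le\rho/2$, as the claim is otherwise immediate.

Let $\pi$ be the posterior of $\theta$ given the rewards and the policy's random seed. These data determine the set
\[
\mathcal G:=\{\theta\in\B:\ \Reg_\theta(t)\le Q,\ \norm{\hat a-a^\star(\theta)}^2\le q\}.
\]
Let $\mathcal G_0$ be its part within distance $\rho/2$ of $\theta_c$. Markov's inequality and the hypothesis give
\begin{equation}\label{eq:masses}
\E\,\pi(\mathcal G_0)\ge1/2,\qquad\E\,\pi(\B\setminus\mathcal G)\le\delta .
\end{equation}
Fix data for which $\mathcal G_0\neq\emptyset$, and pick $\theta_0\in\mathcal G_0$. Let $a_0:=a^\star(\theta_0)$, and let $X\in\R^{t\times n}$ have rows $(a_s-a_0)^\top$. Assumption~\ref{as:geo}(a) gives $\norm X_F^2\le Q/\rho^2$.

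\emph{Step 1: Poorly measured directions.} Let $m:=\lceil n/4\rceil$. By Lemma~\ref{lem:eig}, $\lambda_m(\Sigma_t)\ge\lambda/4$. Let $\mathcal U$ be the space of all $v\in\R^n$ such that
\begin{itemize}
\item $v$ is orthogonal to $a_0$ and to the top $m-1$ eigenvectors of $X^\top X$;
\item $Xv$ is orthogonal to the bottom $\min\{m-1,t\}$ eigenvectors of $\Sigma_t$.
\end{itemize}
Then $\dim\mathcal U\ge n+1-2m\ge n/4$. For $v\in\mathcal U$, we have $\norm{Xv}^2\le Q\norm v^2/(\rho^2m)$. Moreover, $Xv=\Sigma_t^{1/2}z$ for some $z$ with $\norm z^2\le4\norm{Xv}^2/\lambda$. If $t<m$, then $Xv=0$ and we take $z=0$.

\emph{Step 2: Translating the posterior.} Write $\theta=\theta_c+\varsigma g_1$ and $(\ve_1,\dots,\ve_t)^\top=\Sigma_t^{1/2}g_2$, where $g=(g_1,g_2)$ is standard Gaussian. Each reward is an affine functional of $g$ that is determined by the seed and the earlier rewards. By induction, the conditional law of $g$ is the standard Gaussian law on the affine subspace consistent with all rewards.

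For $v\in\mathcal U$, we have $a_s^\top v=(Xv)_s$. The vector $f:=(v/\varsigma,-z)$ is therefore parallel to that subspace. For a standard Gaussian law, the Cauchy--Schwarz inequality gives $\prob(E+f)\ge\prob(E)^2e^{-\norm f^2}$ for every Borel set $E$. Hence, for $v\in\mathcal U$ with $\norm v\le e^8r$,
\begin{equation}\label{eq:shift}
\pi(\mathcal G_0+v)\ge\pi(\mathcal G_0)^2e^{-\Gamma},\qquad
\Gamma:=Cq\Big(n+\frac{Q}{n\lambda}\Big).
\end{equation}

\emph{Step 3: Many disjoint translates.} Let $P:=P_{\mathring\theta_0}$. Every $\theta\in\mathcal G$ has $\norm{a^\star(\theta)-a_0}\le2\sqrt q$, so $\norm{P\theta}\le2\sqrt q/\rho^2$ by Lemma~\ref{lem:geo}. Since $\mathring\theta_0^\top\mathring a_0\ge\rho^2$, every $v\perp a_0$ has $\norm{Pv}\ge\rho^2\norm v$. Thus $\mathcal G+v$ and $\mathcal G+v'$ are disjoint whenever $v,v'\in\mathcal U$ and $\norm{v-v'}\ge r$.

Take a maximal $r$-separated subset of $\{v\in\mathcal U:\norm v\le e^8r\}$ that contains $0$. By comparison of volumes, it has at least $e^{8\dim\mathcal U}\ge e^{2n}$ points. Its nonzero points give disjoint translates of $\mathcal G_0$ inside $\B\setminus\mathcal G$. By \eqref{eq:shift},
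\[
\pi(\B\setminus\mathcal G)\ge(e^{2n}-1)\,e^{-\Gamma}\,\pi(\mathcal G_0)^2 .
\]
This also holds when $\mathcal G_0$ is empty, and $\Gamma$ does not depend on the data. Taking expectations and using \eqref{eq:masses}, we get $\delta\ge(e^{2n}-1)e^{-\Gamma}/4\ge e^{n-\Gamma}$. So $\Gamma\ge d$, and the claim follows because $d\ge n$.
\end{proof}

A policy with low regret estimates $a^\star(\theta)$ through its own actions. This turns the trade-off into a bound on regret alone.

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{as:geo} and~\ref{as:lower} hold. For every autocovariance $\gamma$, every $T\ge1$ and every $\delta\in(0,1/4]$,
\[
\Reg^\star(T,\delta)\ge c\,\psi_{n+\log(1/\delta)}(T),\qquad
\Reg^\star(T)\ge c\Big(\sum_{s=1}^Ts\,\phi_n(s)^2\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
For $1\le s\le T$, let $t:=\lfloor s/4\rfloor$. Then $s/4\le t+1\le s$ and $\lambda_n(\Sigma_{4t})\ge\lambda_n(\Sigma_s)$.

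Suppose a policy has $\prob_\theta\{\Reg_\theta(T)>Q\}\le\delta$ on $\Theta$, with $Q>0$. Let $\hat a$ be the average of $a_1,\dots,a_{t+1}$, which depends on only $t$ rewards. If $\Reg_\theta(T)\le Q$, then Assumption~\ref{as:geo}(a) and convexity give $\norm{\hat a-a^\star(\theta)}^2\le4Q/(\rho^2s)$. Theorem~\ref{thm:tradeoff} yields
\[
Q/s\ge c\min\{1,nd\,\lambda_n(\Sigma_s)/Q\},
\]
and hence $Q\ge cs\,\phi_d(s)$. Maximizing over $s$ proves the first bound.

For the second, fix any policy. Under the prior of Theorem~\ref{thm:tradeoff}, put $\bar r_i:=\E[r_\theta(a_i)\one_{\theta\in\B}]$. The sum $\sum_{i\le T}\bar r_i$ is at most the worst-case expected regret. Let $R$ be any number larger than this sum. By Markov's inequality, Theorem~\ref{thm:tradeoff} applies with $\hat a=a_{t+1}$, $Q=8R$, $\delta=1/4$ and any $q>8\bar r_{t+1}/\rho^2$. Thus $\bar r_{t+1}\ge c\min\{1,n^2\lambda_n(\Sigma_s)/R\}$. Each $t$ arises from at most four values of $s$, so for some $c_1=c_1(\rho)>0$,
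\[
R\ge c_1\sum_{s\le T}\min\{1,n^2\lambda_n(\Sigma_s)/R\}.
\]
The summands are nonincreasing. Those with $s>R/c_1$ must therefore be smaller than one. It follows that
\[
\sum_{s\le T}s\,\phi_n(s)^2=\sum_{s\le T}\min\{s,n^2\lambda_n(\Sigma_s)\}
\le\frac{R^2}{c_1^2}+\frac{R^2}{c_1}. \qedhere
\]
\end{proof}

Since $\sum_{s\le T}1/s\le1+\log T$, we have $\Psi_d(T)\le(1+\log T)\psi_d(T)$. By Cauchy--Schwarz, $\Psi_n(T)^2\le(1+\log T)\sum_{s\le T}s\,\phi_n(s)^2$. Together with Theorem~\ref{thm:regret}, this proves \eqref{eq:summary}. As $\phi_n$ is nonincreasing, Theorem~\ref{thm:lower} also gives $\Reg^\star(T)\ge c\,\psi_n(T)$.

\section{Regret without Knowing the Covariance}\label{sec:unknown}

TOiL uses $\gamma$ to choose its patterns. We now remove this requirement for \emph{oblivious} noise, meaning that the whole sequence $(\ve_t)$ is drawn in advance, independently of the policy's randomization. Assumption~\ref{as:geo} is not needed here, and constants in this section are absolute.

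\begin{theorem}\label{thm:unknown}
Let $\A$ be compact and convex, let $\delta\in(0,1)$, and put $\ell:=\log(4T/\delta)$. There is a policy that depends only on $\A$, $T$ and $\delta$ and has the following property. Suppose that $r_{\theta^\star}\le1$ on $\A$, and that the noise is oblivious and satisfies Assumption~\ref{as:noise} for some $\gamma$. Then, with probability at least $1-\delta$,
\[
\Reg_{\theta^\star}(T)\le Cn^2\ell\sum_{t=1}^{\lceil T/\ell\rceil}
\min\Big\{1,\sqrt{\ell\,\lambda_2(\Sigma_t)/t}\Big\}.
\]
\end{theorem}

The condition $r_{\theta^\star}\le1$ is a choice of units. For $\delta=1/T$ and $d=n+\log T$, we have $\ell\le nd$, so the bound is at most $Cn^2\ell\,\Psi_d(T)$. In the setting of \eqref{eq:summary}, this single policy is therefore within a factor $O(n^2\log^2T)$ of $\Reg^\star(T,1/T)$ for every stationary Gaussian noise.

The proof has three parts. Lemma~\ref{lem:tone} shows that some pure tone is nearly as quiet as the best pattern. Lemma~\ref{lem:blind} recovers the amplitude of a tone without knowing the filter that suppresses the noise. Lemma~\ref{lem:trial} deals with the unknown frequency.

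Fix an odd $N\ge3$ and let $\Omega_N:=\{2\pi j/N:1\le j<N\}$. For a finite real sequence $v$, write $\hat v(\omega):=\sum_jv_je^{-i\omega j}$ and $(v*y)_s:=\sum_jv_jy_{s-j}$. For $\omega\in\Omega_N$, define
\[
x^\omega_s:=\cos(\omega s),\qquad
\mathcal V_\omega:=\big\{v=(v_0,\dots,v_{2N-1})\in\R^{2N}:\ \hat v(\omega)=1,\ \norm v^2\le16/N\big\}.
\]
Every $v\in\mathcal V_\omega$ satisfies $v*x^\omega=x^\omega$. The set $\mathcal V_\omega$ is compact, and it contains the filter $v_j=(2/N)\cos(\omega j)\one_{j<N}$.

\begin{lemma}\label{lem:tone}
There exist $\omega\in\Omega_N$ and $v\in\mathcal V_\omega$ with $\sum_jv_j=0$ and $v^\top\Sigma_{2N}v\le16\lambda_2(\Sigma_N)/N$.
\end{lemma}
\begin{proof}
The span of the bottom two eigenvectors of $\Sigma_N$ contains a unit vector $w=(w_0,\dots,w_{N-1})$ with zero sum. By Parseval's identity, $p(\omega):=|\hat w(\omega)|^2/N$ is a probability distribution on $\Omega_N$. Put $f^\omega:=(e^{i\omega j})_{0\le j<N}$. When $p(\omega)>0$, define
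\[
k^\omega:=\frac2N\operatorname{Re}\frac{f^\omega}{\hat w(\omega)},\qquad v^\omega:=w*k^\omega .
\]
Since $N$ is odd, $\sum_{j<N}e^{-2i\omega j}=0$. Hence $\widehat{k^\omega}(\omega)=1/\hat w(\omega)$ and $\widehat{v^\omega}(\omega)=1$. The entries of $v^\omega$ sum to zero.

Let $\Lambda$ be either $I_{2N}$ or $\Sigma_{2N}$, with leading $N\times N$ block $\Lambda_N$. Consider the real linear map $L:k\mapsto\Lambda^{1/2}(w*k)$. As $\Lambda$ is Toeplitz, $\norm L_F^2=Nw^\top\Lambda_Nw$. The vectors $f^\omega/\sqrt N$ are orthonormal, so
\[
\sum_\omega p(\omega)\norm{Lk^\omega}^2
\le\frac4{N^3}\sum_\omega\norm{Lf^\omega}^2
\le\frac{4\norm L_F^2}{N^2}=\frac4N\,w^\top\Lambda_Nw .
\]
By Markov's inequality, each of the two required bounds on $v^\omega$ fails with $p$-probability at most $1/4$. Some $\omega$ therefore satisfies both.
\end{proof}

A \emph{block} consists of $4N$ consecutive rounds, numbered $1,\dots,4N$. Let $|\cdot|$ denote the Euclidean norm over the indices $2N+1,\dots,4N$. Given $y\in\R^{4N}$, solve the convex program
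\[
\underset{v\in\mathcal V_\omega,\ \vartheta\in\R}{\text{minimize}}\quad|v*y-\vartheta x^\omega| ,
\]
and let $\mathsf m_\omega(y)$ be the smallest $\vartheta$ that occurs in a minimizer. It exists because $x^\omega_{4N}=1$. This is a norm-constrained version of the APES amplitude estimator \citep{apes}. We analyze it by commuting the fitted filter with an oracle filter, a device from the adaptive filtering theory of \citet{jn}.

\begin{lemma}\label{lem:blind}
For all $z\in\R^{4N}$, $\vartheta\in\R$ and $v\in\mathcal V_\omega$,
\[
\mathsf m_\omega(z+\vartheta x^\omega)=\vartheta+\mathsf m_\omega(z),\qquad
\mathsf m_\omega(z)^2\le64\,|v*z|^2/N .
\]
\end{lemma}
\begin{proof}
The identity holds because every filter in $\mathcal V_\omega$ reproduces $x^\omega$. Let $(v',\vartheta')$ be a minimizer for $z$, with residual $y':=v'*z-\vartheta'x^\omega$. Comparison with $(v,0)$ gives $|y'|\le|v*z|$. Convolutions commute and $x^\omega_{4N}=1$, so
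\[
\vartheta'=\big(v'*(v*z)\big)_{4N}-(v*y')_{4N}.
\]
The right side involves $v*z$ and $y'$ only at the indices $2N+1,\dots,4N$. By Cauchy--Schwarz, each term has absolute value at most $4|v*z|/\sqrt N$.
\end{proof}

Take $a,a'\in\A$. For $x\in[-1,1]$, the action $(a+a')/2+x(a'-a)/2$ has reward $b+\vartheta x+\ve_t$, where $b:=\theta^{\star\top}(a+a')/2$ and $\vartheta:=\theta^{\star\top}(a'-a)/2$. A \emph{trial} of size $N$ and tolerance $\eta$ tries to estimate $\vartheta$. It starts from the candidate set $\Omega_N$ and runs $B:=\lceil512\ell\rceil$ blocks. Before each block, it tosses a fair coin.
\begin{itemize}
\item On heads, it plays $x=0$ throughout the block and observes the rewards $Y$. It deletes every candidate $\omega$ with $\mathsf m_\omega(Y)^2>\eta^2$. If none remains, the trial \emph{aborts}.
\item On tails, it draws a remaining candidate $\omega$ uniformly, plays $x^\omega$, and records $\mathsf m_\omega(Y)$.
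\end{itemize}
A trial that does not abort returns a median of its records, or zero if there are none.

\begin{lemma}\label{lem:trial}
Let $N\le T$. Given the whole noise sequence and the history before a trial, the probability that it returns a value farther than $\eta$ from $\vartheta$ is at most $2e^{-\ell}$.
\end{lemma}
\begin{proof}
Let $z^{(i)}$ be the vector of the values $b+\ve_t$ in block $i$. It is fixed by the conditioning. Call $\omega$ \emph{bad} in block $i$ if $\mathsf m_\omega(z^{(i)})^2>\eta^2$. Let $q_i$ be the fraction of the current candidates that are bad, which is determined before the $i$-th toss.

On heads, this fraction is deleted. If the trial does not abort, then $\prod_{\text{heads}}(1-q_i)\ge1/N$, and so $\sum_{\text{heads}}q_i\le\log N\le B/16$. On tails, Lemma~\ref{lem:blind} shows that the record errs by more than $\eta$ exactly when the drawn candidate is bad. Thus the variables
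\[
\one\{\text{tails, and the drawn candidate is bad}\}-q_i\one\{\text{heads}\},
\]
set to zero after an abort, are martingale differences bounded by one. By Azuma's inequality, their sum exceeds $B/16$ with probability at most $e^{-B/512}$. The probability that $B$ tosses give at most $B/4$ tails is at most $e^{-B/8}$. Outside these two events, a completed trial has more than $B/4$ records, of which at most $B/8$ err by more than $\eta$. Its median is then accurate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
\emph{The policy.} We use phased elimination \citep[Chapter 22]{book} with the barycentric spanners of \citet{ak}. Phase $k\ge0$ has a compact convex set $\A_k$, starting from $\A_0=\A$. If $\A_k$ is a point, play it in all remaining rounds. Otherwise, choose a basis of the span of $\A_k-\A_k$ that has maximal volume among bases drawn from $\A_k-\A_k$. By Cramer's rule, every element of $\A_k-\A_k$ has coordinates in $[-1,1]$ in this basis.

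For each basis vector $a'-a$, with $a,a'\in\A_k$, run trials of sizes $3,9,27,\dots$ and tolerance $\eta_k:=2^{-k}/(8n)$ until one returns a value. Choose $\hat\theta$ so that each $\hat\theta^\top(a'-a)$ is twice the corresponding value, and set
\[
\A_{k+1}:=\Big\{a\in\A_k:\ \max_{a''\in\A_k}\hat\theta^\top(a''-a)\le2^{-k}/4\Big\}.
\]

\emph{Accuracy.} At most $T$ trials begin by time $T$. By Lemma~\ref{lem:trial}, with probability at least $1-\delta/2$, all values returned by then are accurate. In each completed phase, $\hat\theta-\theta^\star$ then has inner product at most $2^{-k}/4$ with every element of the symmetric set $\A_k-\A_k$. By induction, $a^\star(\theta^\star)\in\A_k$ and $r_{\theta^\star}\le2^{-k}$ on $\A_k$.

\emph{Duration.} For each trial size $N\le T$, fix the pair $(\omega,v)$ of Lemma~\ref{lem:tone}. By Assumption~\ref{as:noise} and a union bound, with probability at least $1-2T^2e^{-2\ell}\ge1-\delta/2$,
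\[
(v*\ve)_s^2\le64\,\ell\,\lambda_2(\Sigma_N)/N
\qquad\text{for all these $N$ and all rounds }2N\le s\le T .
\]
The filter $v$ annihilates constants. Lemma~\ref{lem:blind} therefore gives $\mathsf m_\omega(z^{(i)})^2\le2^{13}\ell\lambda_2(\Sigma_N)/N$ in every block that ends by time $T$. A trial in phase $k$ can abort only by deleting this $\omega$, which requires $\eta_k^2<2^{13}\ell\lambda_2(\Sigma_N)/N$.

\emph{Regret.} Let $\chi(t):=\min\{1,\sqrt{\ell\lambda_2(\Sigma_t)/t}\}$. This function is nonincreasing, and $\chi(1)=1$. Put $T':=\lceil T/\ell\rceil$ and
\[
m_k:=\#\{t\le T':\ 2^{10}n\,\chi(t)\ge2^{-k}\}.
\]
Consider one basis vector in phase $k$, and let $3N$ be the size of the last trial begun for it by time $T$. Either $N=1$, or the trial of size $N$ aborted. In both cases $2^{-k}\le2^{10}n\,\chi(N)$, and hence $\min\{N,T'\}\le m_k$. The trials for this vector occupy at most $\min\{T,18BN\}\le18Bm_k$ rounds. Summing over basis vectors and phases,
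\[
\Reg_{\theta^\star}(T)\le18nB\sum_{k\ge0}2^{-k}m_k
\le36\cdot2^{10}\,n^2B\sum_{t\le T'}\chi(t). \qedhere
\]
\end{proof}

\section{The Role of the Noise Spectrum}\label{sec:spectra}

We return to Gaussian noise under Assumptions~\ref{as:geo} and~\ref{as:lower}. By Herglotz's theorem, a sequence is positive semidefinite exactly when it is the Fourier transform of a finite nonnegative measure on the circle. Let $\mu$ be this measure for $\gamma$, let $S(\omega)\,d\omega/(2\pi)$ be its absolutely continuous part, and put $S_{\min}:=\operatorname{ess\,inf}S$. The eigenvalue estimates below belong to the classical theory of Toeplitz forms \citep{gs}. We include their short proofs.

\begin{corollary}\label{cor:floor}
For fixed $n$ and $T\to\infty$, the lower and upper limits of
\[
\frac{\Reg^\star(T)}{n\sqrt T}\qquad\text{and}\qquad
\frac{\Reg^\star(T,1/T)}{\sqrt{nT\log T}}
\]
lie in $[c\sqrt{S_{\min}},C\sqrt{S_{\min}}]$. In particular, $\Reg^\star(T)=o(\sqrt T)$ if and only if $S_{\min}=0$.
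\end{corollary}
\begin{proof}
We have $\Sigma_t\succeq sI$ for all $t$ exactly when $\mu-s\,d\omega/(2\pi)\ge0$, that is, when $s\le S_{\min}$. Hence $\lambda_1(\Sigma_t)$ decreases to $S_{\min}$. Lemma~\ref{lem:eig}, applied to the matrices $\Sigma_t-S_{\min}I$, shows that $\lambda_n(\Sigma_t)$ does too. Now use \eqref{eq:rates} in Theorems~\ref{thm:regret} and~\ref{thm:lower}.
\end{proof}

Thus the minimum of the spectrum takes the place of the noise variance. When it is zero, the order of vanishing sets the rate.

\begin{corollary}\label{cor:power}
Let $\delta\le1/4$, $d=n+\log(1/\delta)$ and $T\ge nd$. The table gives $\Reg^\star(T,\delta)$ up to factors that depend only on $\rho$ and the spectrum. With $d=n$, it gives $\Reg^\star(T)$. In the last two rows, $\mu$ is absolutely continuous and $\omega\in[-\pi,\pi]$.
\begin{center}
\begin{tabular}{ll}
\toprule
Spectrum & Minimax regret\\
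\midrule
$S_{\min}>0$ & $\sqrt{ndT}$\\
$S(\omega)\asymp|\omega|^{2\beta}$, \ $0<\beta<1/2$ & $\sqrt d\;n^{1/2+\beta}\,T^{1/2-\beta}$\\
$S(\omega)\asymp|\omega|^{2\beta}$, \ $\beta>1/2$ & $n\,d^{1/(1+2\beta)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
For $t\ge2n$, the identity $\tr\Sigma_t=t\gamma(0)$ gives $S_{\min}\le\lambda_n(\Sigma_t)\le2\gamma(0)$. This settles the first row. For the other rows, we show that $\lambda_n(\Sigma_t)\asymp(n/t)^{2\beta}$ for $t\ge n$.

Let $w_1,\dots,w_n$ be the bottom orthonormal eigenvectors. Bessel's inequality gives $\sum_i|\hat w_i(\omega)|^2\le t$. Their total energy in the band $|\omega|\le\pi n/(2t)$ is thus at most $n/2$. One of them has at least half of its energy outside the band, which proves the lower estimate.

For the upper estimate, fix an integer $k\ge\beta$ and put $L:=\lfloor t/n\rfloor$. Take a smooth function that is positive on $(0,1)$ and zero elsewhere, and sample it at the points $s/(L+1)$. Place $n$ disjoint translates of this vector in $\{1,\dots,t\}$. For any unit vector $w$ in their span, extended by zeros, the $k$-th difference of $w$ has norm $O(L^{-k})$. Hence $\int|\omega|^{2k}|\hat w|^2d\omega=O(L^{-2k})$. Jensen's inequality gives $w^\top\Sigma_tw=O(L^{-2\beta})$.

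It follows that $\phi_d(t)\asymp\min\{1,(t_*/t)^{\beta+1/2}\}$, where $t_*:=nd^{1/(1+2\beta)}\le T$. For $\beta\ne1/2$, both $\psi_d(T)$ and $\Psi_d(T)$ have the order in the table.
\end{proof}

Fractional Gaussian noise with Hurst index $H$ has $S(\omega)\asymp|\omega|^{1-2H}$. For $T\ge n^2$, its minimax expected regret is of order $n\sqrt T$ if $H\ge1/2$, so long memory does not change the rate. If $H<1/2$, the order is $n^{3/2-H}T^H$.

A second example arises when the agent reads its cumulative reward from a meter with independent Gaussian errors and takes differences. Then $\beta=1$. The minimax expected regret is of order $n^{4/3}$ for all $T\ge n^2$. In fixed dimension, the minimax regret at confidence $1-1/T$ is of order $(\log T)^{1/3}$.

\section{Conclusions and Future Work}\label{sec:conc}

On smooth, strongly convex action sets, regret under stationary Gaussian noise is governed by the $n$ smallest eigenvalues of the noise covariance. Tangential exploration attains the resulting rates when its time pattern is matched to the noise. The same analysis gives the optimal high-probability order for martingale noise. If the covariance is unknown, a suitable pattern can be learned at a logarithmic cost in fixed dimension.

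Two questions remain open. The bounds in \eqref{eq:summary} differ by a logarithmic factor when $t\phi_d(t)$ is nearly constant over many scales, as happens for $\beta=1/2$. We also do not know how much of the factor $n^2\log T$ lost by Theorem~\ref{thm:unknown} is a necessary price for not knowing the covariance.

\begin{thebibliography}{99}

\bibitem[Abeille et~al.(2025)]{abeille}
M.~Abeille, D.~Janz, and C.~Pike-Burke.
When and why randomised exploration works (in linear bandits).
In \emph{Algorithmic Learning Theory}, 2025. arXiv:2502.08870.

\bibitem[Ab\'el\`es et~al.(2025)]{abeles}
B.~Ab\'el\`es, E.~Clerico, H.~Flynn, and G.~Neu.
Linear bandits with non-i.i.d.\ noise. arXiv preprint, 2025.

\bibitem[Abernethy et~al.(2008)]{ahr}
J.~Abernethy, E.~Hazan, and A.~Rakhlin.
Competing in the dark: An efficient algorithm for bandit linear optimization.
In \emph{Conference on Learning Theory}, 2008.

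\bibitem[Awerbuch and Kleinberg(2008)]{ak}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Gopalan(2026)]{gopalan}
A.~Gopalan.
Efficient randomized sampling for linear bandits with optimal minimax regret.
arXiv:2612.40460, 2026.

\bibitem[Granichin(2004)]{granichin}
O.~Granichin.
Linear regression and filtering under nonstandard assumptions (arbitrary noise).
\emph{IEEE Transactions on Automatic Control}, 49(10), 2004.

\bibitem[Grenander and Szeg\H{o}(1958)]{gs}
U.~Grenander and G.~Szeg\H{o}.
\emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem[G\"u\c{c}l\"u and Bose(2024)]{trail}
A.~G\"u\c{c}l\"u and S.~Bose.
Tangential randomization in linear bandits (TRAiL): Guaranteed inference and regret bounds.
arXiv:2411.12154, 2024.

\bibitem[G\"u\c{c}l\"u et~al.(2026)]{birge}
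A.~G\"u\c{c}l\"u, S.~Bose, and J.~R. Birge.
A unified optimism-agnostic framework for linear bandits over spherical action sets.
arXiv:2609.32149, 2026.

\bibitem[Juditsky and Nemirovski(2009)]{jn}
A.~Juditsky and A.~Nemirovski.
Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities.
\emph{Applied and Computational Harmonic Analysis}, 27(2), 2009.

\bibitem[Krishnamurthy et~al.(2018)]{kws}
A.~Krishnamurthy, Z.~S. Wu, and V.~Syrgkanis.
Semiparametric contextual bandits.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Krsti\'c and Wang(2000)]{krstic}
M.~Krsti\'c and H.-H. Wang.
Stability of extremum seeking feedback for general nonlinear dynamic systems.
\emph{Automatica}, 36(4), 2000.

\bibitem[Lattimore and Szepesv\'ari(2020)]{book}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lumbreras and Tomamichel(2024)]{lumbreras}
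J.~Lumbreras and M.~Tomamichel.
Linear bandits with polylogarithmic minimax regret.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Mehra(1974)]{mehra}
R.~K. Mehra.
Optimal input signals for parameter estimation in dynamic systems: Survey and new results.
\emph{IEEE Transactions on Automatic Control}, 19(6), 1974.

\bibitem[Rusmevichientong and Tsitsiklis(2010)]{rt}
P.~Rusmevichientong and J.~N. Tsitsiklis.
Linearly parameterized bandits.
\emph{Mathematics of Operations Research}, 35(2), 2010.

\bibitem[Stoica et~al.(1999)]{apes}
P.~Stoica, H.~Li, and J.~Li.
A new derivation of the APES filter.
\emph{IEEE Signal Processing Letters}, 6(8), 1999.

\bibitem[Wang(2026)]{wang}
K.~Wang.
Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

\bibitem[Xu and Li(2026)]{xu}
H.~Xu and Y.~Li.
Set membership estimation for stochastic linear contextual bandits.
arXiv:2606.20022, 2026.

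\bibitem[Zhang et~al.(2025)]{zhang}
R.~Zhang, H.~Hadiji, and R.~Combes.
Linear bandits on ellipsoids: Minimax optimal algorithms.
In \emph{Conference on Learning Theory}, 2025. arXiv:2502.17175.

\end{thebibliography}

\end{document}
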